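# How small must the weak error be? Sharp tuning exponents for a simulated Bayesian estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohatsu-Higa, Vayatis and Yasuda estimate a scalar parameter of a Markov chain from $N$ observations by a posterior mean, with the transition density replaced by a kernel estimate built from approximate simulations. We determine how small the weak error must be to guarantee the almost sure rate $N^{-1/2+\epsilon}$. We use hypotheses of their type: Gaussian tails, mixing, identifiability, polynomial lower bounds on the densities, negligible Monte Carlo error, and $r>2$ moments for the second parameter derivatives of the exact and approximate log-densities. If the density and its parameter derivative are approximated uniformly within $a_N$, the additional estimation error is at most $a_N^{1-1/(2r)}$, up to a logarithmic factor. Two examples show that this exponent cannot be increased. One is an Ornstein–Uhlenbeck process with a specially constructed first order simulator. The other is a specially constructed model that is simulated exactly. The critical weak error is therefore $N^{-r/(2r-1)}$. In their case $r>4$, a weak error of $N^{-4/7}$ replaces a requirement of $o(N^{-9/2})$, while $N^{-1/2}$ is in general not enough.

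## 1. Introduction

Let $Y_0,\dots,Y_N$ be observations of a stationary Markov chain with transition density $p_{\theta_0}$ and invariant density $\mu_{\theta_0}$. Given a prior density $\pi$, the Bayesian estimator of $f(\theta_0)$ is

$$E_N[f]=\frac{\int f(\theta)\,\mu_\theta(Y_0)\prod_{i=1}^N p_\theta(Y_{i-1},Y_i)\,\pi(\theta)d\theta}{\int \mu_\theta(Y_0)\prod_{i=1}^N p_\theta(Y_{i-1},Y_i)\,\pi(\theta)d\theta}.$$

When $p_\theta$ is unavailable, one can run an $m$-step approximation scheme $n$ times and substitute a kernel estimate with bandwidth $h$. Call the resulting estimator $\hat E_N[f]$. Kohatsu-Higa, Vayatis and Yasuda [8] give conditions on $m,n,h$ under which

$$|\hat E_N[f]-f(\theta_0)|+|\hat E_N[f]-E_N[f]|=O(N^{-1/2+\epsilon})\quad\text{a.s.}\tag{1}$$

Our subject is their condition on the weak error $a_N$, the uniform bias of the kernel estimate and of its $\theta$-derivative. Typically $a_N$ is of order $1/m+h^2$. The introduction of [8] proposes a weak error of about $N^{-1/2}$, which leads to $m=\sqrt N$. The general tuning theorem [8, Theorem 6.12] asks for much more: for small $\epsilon$, its condition (30) forces $a_N=o(N^{-9/2})$.

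Neither exponent is the critical one. Under the hypotheses of Section 2, which include $r>2$ moments for the second derivatives of the log-densities, we prove that the error is almost surely

$$O\big(N^{-1/2+\epsilon}+a_N^{\beta}(\ln N)^{3/2}\big),\qquad \beta:=1-\frac1{2r}.$$

We then construct two examples that attain $\beta$, one for each of the terms $1/m$ and $h^2$. Thus, among power laws, the cheapest choice that guarantees (1) is

$$m=N^{r/(2r-1)},\qquad h=N^{-r/(4r-2)}.$$

Since [8] assumes only that $r>4$, the sharp exponents for its framework are $4/7$ and $2/7$. Our examples are not Euler schemes. We also give a condition, satisfied by schemes with a uniform two-term error expansion in sufficiently regular models, under which $a_N=O(N^{-1/2})$ does suffice. We do not optimize $n$.

Approximate likelihoods for diffusions were studied by Pedersen [12] and by Chang and Chen [4], and approximate posteriors by Cano, Kessler and Salmerón [3]. Sufficient conditions and expansions for kernel-simulated maximum likelihood appear in [6, 9, 10].

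Two general results are closest to ours. Ogden [11] bounds the estimation error, in probability, by the uniform error in the score. That is a relative error, whereas $a_N$ is an absolute error. Birgé [2, Theorem 3] bounds the risk of a misspecified Bayes estimator for independent data through a Kullback–Leibler divergence. In the present setting that approach leads to $\sqrt{a_N}$, and hence to a weak error of about $N^{-1}$; Theorem 2.2 (i) is a version of it. To our knowledge, the exponent $\beta$ and the matching examples are new.

**Idea of the Proof.** An absolute error $a$ can change the density by a large factor only where the density is at most of order $a$. About $Na$ observations fall there. If their log-densities vary in $\theta$ on a scale $\lambda$, they can move the estimator by $a/\lambda$. The moment condition requires $a\lambda^{-2r}\le C$, so the largest displacement is $a^{1-1/(2r)}$. The upper bound makes this precise by combining the Hellinger affinity method of Le Cam and Birgé (see [2]) with Landau's interpolation argument between a function and its second derivative. The examples place an oscillation of the critical wavelength in a Gaussian tail.

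Section 2 contains the statements, and Section 3 compares the hypotheses with those of [8]. The upper bound is proved in Section 4, and the examples are constructed in Sections 5 and 6. Section 7 deduces the tuning theorem. A Monte Carlo estimate is left to the Appendix.

## 2. Framework and Error Bounds

**Notation.** $G$ is a standard normal variable with density $\phi$, and $\phi_s(x)=\phi(x/s)/s$. We write $L=\ln N$ and $\partial=\partial/\partial\theta$. The letters $c,C$ denote positive constants and $\Xi$ a finite random variable. They do not depend on $N$ and may change from line to line.

### 2.1. Framework

Let $\Theta$ be a compact interval with $\theta_0$ in its interior, and put $\xi_i=(Y_{i-1},Y_i)$.

**(i). (Simulator)** $X^y_{(m)}(\theta)$ is a random field in $(y,\theta)$ whose marginal laws approximate $p_\theta(y,\cdot)$. Its copies $X^{y,(j)}_{(m)}$, $j\le n$, are independent of each other and of the data.

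**(ii). (Approximate densities)** With $m$, $n$ and $h\le1$ depending on $N$, set

$$\hat p_\theta(y,z)=\frac1n\sum_{j=1}^n\phi_h\big(X^{y,(j)}_{(m)}(\theta)-z\big),\qquad q_\theta(y,z)=E\,\hat p_\theta(y,z).$$

The transition density $q_\theta$ is the $\bar p^N_\theta$ of [8].

**(iii). (Estimator)** Let $\Lambda_N(\theta)=\sum_{i=1}^N\ln q_\theta(\xi_i)$ and $\hat\Lambda_N(\theta)=\sum_{i=1}^N\ln \hat p_\theta(\xi_i)$. The simulated posterior $\hat\Pi_N$ has density proportional to $e^{\hat\Lambda_N(\theta)}\mu_\theta(Y_0)\pi(\theta)$. We write $\hat E_N[f]=\int f\,d\hat\Pi_N$ and $\hat\theta_N=\int\theta\,d\hat\Pi_N$.

### 2.2. The Upper Bound

**Assumption 2.1.** *There are positive constants $c_1,c_2,\gamma$, with $c_1c_2>2$, for which the following hold. Here $R=\sqrt{c_2L}$ and $B_N=[-R,R]^2$.*

**(A1). (Observations)** *The chain is stationary and ergodic, and $Ee^{c_1Y_0^2}<\infty$.*

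**(A2). (Prior)** *$\pi(\theta)$ and $\mu_\theta(y)$ are positive and continuous in $\theta$.*

**(A3). (Identifiability)** *For some measurable $\iota>0$ and all $\theta,y$,*
$$\int|p_\theta(y,z)-p_{\theta_0}(y,z)|\,dz\ge \iota(y)|\theta-\theta_0|.$$

**(A4). (Density bounds)** *$p_\theta$ and $q_\theta$ are positive and $C^2$ in $\theta$. For large $N$, on $\Theta\times B_N$,*
$$p_\theta\wedge q_\theta\ge N^{-\gamma},\qquad |\partial p_\theta|+|\partial q_\theta|\le C.$$

**(A5). (Monte Carlo error)** *$\hat\Lambda_N$ is $C^1$, and $\sup_\theta|\hat\Lambda_N'-\Lambda_N'|=O(N^{1/2+\epsilon})$ a.s. for every $\epsilon>0$.*

**(A6). (Weak error)** *For a positive sequence $a_N\to0$, on $\Theta\times B_N$,*
$$|q_\theta-p_\theta|+|\partial q_\theta-\partial p_\theta|\le a_N.$$

We also use a moment condition, and a condition on the strong mixing coefficients of the chain:

$$\sup_N\sup_\theta E\big[|\partial^2\ln p_\theta(\xi_1)|^r+|\partial^2\ln q_\theta(\xi_1)|^r\big]<\infty,\tag{2}$$

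$$\sum_{j\ge1}\alpha_{\rm mix}(j)^{1-2/r}<\infty.\tag{3}$$

**Theorem 2.2.** *Let Assumption 2.1 hold, let $0<\epsilon<1/2$, and choose $e_N$ in one of the following ways.*

*(i). $e_N=a_N^{1/2}L^{3/4}$, with no further hypothesis.*

*(ii). $e_N=a_N^{\beta}L^{3/2}$, if (2) and (3) hold for some $r>2$.*

*(iii). $e_N=a_NL^{(d+3)/2}$, if $|\partial\ln p_\theta(y,z)|\le C(1+|y|+|z|)^d$ for some $d\ge0$, and $q_\theta\ge cp_\theta-Ca_N^2$ on $\Theta\times B_N$.*

*Put $\eta_N=N^{-1/2+\epsilon}+e_N$. Then, for some $\Xi$, almost surely*

$$\hat\Pi_N(|\theta-\theta_0|>\Xi\eta_N)=o(1/N).\tag{4}$$

*Moreover, for $f\in C^1(\Theta)$ the left side of (1) is almost surely $O(\eta_N)$.*

### 2.3. Two Lower Bounds

In the next two theorems the prior is any positive continuous density on $\Theta=[-\frac12,\frac12]$, and

$$m=\lfloor N^{\alpha_0}\rfloor,\qquad h=N^{-\alpha_2}.\tag{5}$$

The number of simulations is any $n\ge N^{\alpha_1}$, where $\alpha_1$ is a sufficiently large constant. More simulation therefore does not remove the errors below.

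The first model is the Ornstein–Uhlenbeck process $dY_t=(\ln 2)(2\theta-Y_t)dt+\sqrt{(8\ln2)/3}\,dW_t$. At integer times it satisfies

$$Y_i=\tfrac12Y_{i-1}+\theta+\zeta_i,\qquad \zeta_i\ \text{i.i.d. standard normal}.\tag{6}$$

This chain is geometrically mixing.

**Theorem 2.3.** *Let $r\ge1$, and let $k\ge2$ be an integer. There is a simulator for (6), depending only on $r$ and $k$, with the following properties whenever $0<\alpha_0<r/(2r-1)$, $2\alpha_2\ge\alpha_0$ and $|\theta_0|<1/2$.*

*(a). Assumption 2.1 holds with $a_N=O(1/m)$, and (2) holds. All partial derivatives of $q-p$ in $(\theta,y,z)$ of order at most $k$ are uniformly $O(1/m)$.*

*(b). For each $\sigma>\beta\alpha_0$, almost surely $\hat\theta_N-\theta_0\ge N^{-\sigma}$ for infinitely many $N$. If $\theta_0=0$, this holds for all large $N$.*

**Theorem 2.4.** *Let $r>2$ and $0<2\alpha_2<r/(2r-1)$. There are densities $p_\theta(z)$, smooth in $(\theta,z)$ and lying between $\frac38\phi$ and $\frac{13}8\phi$, and an exact simulator for them, with the following properties for i.i.d. observations and $\theta_0=0$.*

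*(a). Assumption 2.1 holds with $a_N=O(h^2)$, and (2) holds.*

*(b). For each $\sigma>2\beta\alpha_2$, almost surely $\hat\theta_N\ge N^{-\sigma}$ for infinitely many $N$.*

Both examples show that the exponent in Theorem 2.2 (ii) is optimal. The case $r=1$ of Theorem 2.3 does the same for (i).

## 3. Understanding the Hypotheses

The conditions of Theorem 2.2 (ii) come from [8].

- (A1)–(A4) follow from its Assumption 2.2 (1)–(4), together with (H0), (H1) and (H5) as used in its Sections 6.5 and 6.6.
- (A5) is its condition (3). Our proof of Theorem 2.2 uses it only for the $\epsilon$ in the conclusion.
- (A6) is its condition (29).
- Our (2) and (3) follow from its Assumption 2.2 (5) and (1), which give $r>4$ and $\alpha_{\rm mix}(j)=O(j^{-6})$.

The hypothesis that we replace is [8, (30)]. It reads $a_N=O(N^{-1/2-2\gamma+\epsilon})$, where $p_\theta\ge cN^{-\gamma}$ on $B_N$. Necessarily $\gamma\ge c_1c_2>2$, because

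$$cN^{-\gamma}P(|Y_0|\le R)\le P(R-1\le Y_1\le R)\le N^{-c_1c_2+o(1)}.$$

This gives the exponent $9/2$ quoted above.

Case (iii) explains what protects a well-behaved scheme. Suppose that $X^y_{(m)}(\theta)$ has a density $\tilde p^{\,m}$ with

$$|\tilde p^{\,m}-p-u/m|\le M/m^2\qquad\text{for all }m,\theta,y,z,$$

where the function $u$ does not depend on $m$. For fixed coefficients, Bally and Talay [1] and Guyon [7] prove expansions of this form for the Euler scheme of smooth uniformly elliptic diffusions. Nonnegativity of $\tilde p^{\,\lfloor m/2\rfloor}$ gives $u/m\ge-p/2-3M/m^2$ for $m\ge2$, and so $\tilde p^{\,m}\ge p/2-4M/m^2$.

Suppose also that $\partial\ln p$ and $\partial_z\ln p$ grow polynomially, uniformly in $\theta$, and that (5) holds. Then $p*\phi_h\ge p/2$ on $B_N$ for large $N$, so $q\ge p/4-4M/m^2$ there. If such a scheme satisfies Assumption 2.1 with $a_N=C(1/m+h^2)$, case (iii) justifies the choice $\alpha_0=1/2$, $\alpha_2=1/4$.

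## 4. Proof of Theorem 2.2

Write $a=a_N$, $\delta=|\theta-\theta_0|$, $p_0=p_{\theta_0}$ and $q_0=q_{\theta_0}$, and take $N$ large. By (A4), on $B_N$,

$$|\ln(p_\theta/p_{\theta'})|+|\ln(q_\theta/q_{\theta'})|\le2\ln(1+CN^\gamma)\le CL\qquad(\theta,\theta'\in\Theta).\tag{7}$$

Let $V_\theta$ be the left side of (7) with $\theta'=\theta_0$. Put $T(y)=\int_{|z|>R}p_0(y,z)dz$ and, for $|y|\le R$,

$$\mathcal E_\theta(y)=\int_{-R}^R(p_0\wedge a)V_\theta\,dz+a\delta R+T(y).$$

By (A1), $\sum_NN\,P(|Y_0|>R)<\infty$. Markov's inequality and the Borel–Cantelli lemma show that almost surely, for large $N$,

$$\xi_1,\dots,\xi_N\in B_N,\qquad \sum_{i=1}^NT(Y_{i-1})\le1.\tag{8}$$

### 4.1. One Transition

**Lemma 4.1.** *Let $\tau=1/L$. There is a constant $C_0$ such that, for $|y|\le R$ and $\theta\in\Theta$,*

$$\int_{-R}^Rp_0\Big(\frac{q_\theta}{q_0}\Big)^{\tau}dz\le\exp\Big\{\tau\Big(-\frac{\iota(y)^2\delta^2}{16}+C_0\mathcal E_\theta(y)\Big)\Big\}.$$

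*Proof.* Write $\mathcal E=\mathcal E_\theta(y)$ and $g=((q_\theta/q_0)^\tau-1)/\tau$. By (7), $|g|\le CV_\theta$. Since $\tau\le1/2$, we also have $g\le2(\sqrt{q_\theta/q_0}-1)$.

Let $\mathcal U=\{z:|z|\le R,\ p_0\ge a\}$. On $\mathcal U$ we have $|p_0-q_0|\le p_0\wedge a$, and on $[-R,R]\setminus\mathcal U$ we have $p_0=p_0\wedge a$. Hence

$$\int_{-R}^Rp_0g\le\int_{\mathcal U}q_0g+C\mathcal E\le\int_{\mathcal U}(q_\theta-q_0)-H+C\mathcal E,\qquad H:=\int_{\mathcal U}(\sqrt{q_\theta}-\sqrt{q_0})^2.\tag{9}$$

By (A6) and the inequality $1-t\le-\ln t$,

$$\int_{\mathcal U}|(q_\theta-q_0)-(p_\theta-p_0)|\le2\mathcal E,\qquad\int_{\mathbb R\setminus\mathcal U}(p_0-p_\theta)^+\le\mathcal E.$$

Both $p_0$ and $p_\theta$ integrate to one, so these bounds give $\int_{\mathcal U}(q_\theta-q_0)\le3\mathcal E$.

Put $t=\iota(y)\delta/2$. By (A3), $t\le\int(p_0-p_\theta)^+\le1$, so the same two bounds give $\int_{\mathcal U}|q_\theta-q_0|\ge t-3\mathcal E$. The Cauchy–Schwarz inequality then yields

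$$4H\ge\big((t-3\mathcal E)^+\big)^2\ge t^2-6\mathcal E.$$

Insert these estimates in (9). The lemma follows because its left side is at most $1+\tau\int_{-R}^Rp_0g$. □

### 4.2. The Accumulated Error

**Lemma 4.2.** *In each case of Theorem 2.2, almost surely for large $N$ and all $\theta$,*

$$\frac1N\sum_{i=1}^N\mathcal E_\theta(Y_{i-1})\le C(e_N\delta+e_N^2)+\frac1N.$$

*Proof.* The terms $T(Y_{i-1})$ are handled by (8).

(i). By (7), $\mathcal E_\theta-T\le CaRL\le Ce_N^2$.

(ii). Let $\lambda=a^{1/(2r)}$ and $J=[\theta_0-\lambda,\theta_0+\lambda]$, which lies in $\Theta$ for large $N$. Set

$$W(y,z)=\frac1{2\lambda}\int_J\big(|\partial^2\ln p_t|+|\partial^2\ln q_t|\big)dt,\qquad W^*(y)=\Big(\int p_0W^r\,dz\Big)^{1/r}.$$

By (2) and Minkowski's inequality, $\|W^*(Y_0)\|_r\le C$.

Fix $(y,z)\in B_N$. By (7) and the mean value theorem, $|\partial\ln q_t|\le CL/\lambda$ at some point of $J$. Therefore $|\partial\ln q_t|\le CL/\lambda+2\lambda W$ throughout $J$, and likewise for $p$. It follows that

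$$V_\theta\le C\delta(L/\lambda+\lambda W)$$

for $\theta\in J$. For $\theta\notin J$ the same bound follows directly from (7). Hölder's inequality gives $\int_{-R}^R(p_0\wedge a)W\,dz\le(2aR)^{1-1/r}W^*(y)$. Since $a/\lambda=\lambda a^{1-1/r}=a^\beta$, we obtain

$$\mathcal E_\theta(y)-T(y)\le C\delta a^\beta R\,\big(L+W^*(y)\big).$$

Davydov's inequality [5] states that $|\mathrm{Cov}(g(Y_0),g(Y_j))|\le C\alpha_{\rm mix}(j)^{1-2/r}\|g(Y_0)\|_r^2$ whenever $g(Y_0)\in L^r$. By (3), the average $N^{-1}\sum_iW^*(Y_{i-1})$ therefore has variance at most $C/N$. It exceeds its mean by $L$ with probability at most $C/(NL^2)$, which is summable. So almost surely the average is eventually at most $2L$, which proves (ii).

(iii). Choose $C_1$ so that $q_0\ge cp_0$ wherever $p_0\ge C_1a^2$. The set where $p_0<C_1a^2$ contributes at most $Ca^2RL\le Ce_N^2$ to $\mathcal E_\theta$. Elsewhere, (A6) gives

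$$|q_\theta/q_0-1|\le C\big(|p_\theta/p_0-1|+a\delta/p_0\big).$$

For all $t>0$ we have $1\wedge|t-1|\le2|\ln t|$. If $|\ln t|\le CL$, we also have $|\ln t|\le C'L(1\wedge|t-1|)$. Since $|\ln(p_\theta/p_0)|\le C\delta L^{d/2}$ on $B_N$, these inequalities give $V_\theta\le CL\delta(L^{d/2}+a/p_0)$. The resulting contribution is at most $Ce_N\delta$. □

### 4.3. Concentration of the Posterior

For fixed $\theta$, Lemma 4.1 and successive conditioning show that

$$\prod_{i=1}^N1_{B_N}(\xi_i)\Big(\frac{q_\theta}{q_0}(\xi_i)\Big)^\tau\exp\Big\{\tau\Big(\frac{\iota(Y_{i-1})^2\delta^2}{16}-C_0\mathcal E_\theta(Y_{i-1})\Big)\Big\}$$

has expectation at most one. Take a grid in $\Theta$ of mesh $N^{-\gamma-1}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely for large $N$ the product is at most $N^{\gamma+3}$ at every grid point.

Take logarithms, apply Lemma 4.2, and apply the ergodic theorem to $\iota^2$. For some constant $c_*>0$ we get, on the grid,

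$$\Lambda_N(\theta)-\Lambda_N(\theta_0)\le-2c_*N\delta^2+C(Ne_N^2+L^2).$$

By (A4) and (8), $|\Lambda_N'|\le CN^{\gamma+1}$, so this bound extends to all of $\Theta$. By (A5), passing to $\hat\Lambda_N$ adds at most $\Xi N^{1/2+\epsilon}\delta$. Hence

$$\hat\Lambda_N(\theta)-\hat\Lambda_N(\theta_0)\le-c_*N\delta^2+\Xi N\eta_N^2.$$

Also $|\hat\Lambda_N'|\le CN^{\gamma+1}$ eventually, so

$$\int_\Theta e^{\hat\Lambda_N(\theta)-\hat\Lambda_N(\theta_0)}d\theta\ge cN^{-\gamma-1}.$$

The weight $\mu_\theta(Y_0)\pi(\theta)$ lies between two positive random variables, and $N\eta_N^2\ge N^{2\epsilon}$. This proves (4), and hence $|\hat E_N[f]-f(\theta_0)|=O(\eta_N)$.

The argument did not use the kernel form of $\hat p$ or $q$. Applying case (i) with $\hat p=q=p$ and $a_N=1/N$ gives $|E_N[f]-f(\theta_0)|=O(N^{-1/2+\epsilon})$. The triangle inequality completes the proof. □

## 5. Proof of Theorem 2.3

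### 5.1. Tools for Both Examples

**Lemma 5.1.** *Let Assumption 2.1 hold with $a_N=O(N^{-\alpha})$, and let $0<\alpha/2<\sigma<1/2$. Put*

$$\rho=N^{-\alpha/2}L,\qquad b=N^{-\sigma},\qquad I_N=[\theta_0-\rho,\theta_0+4b].$$

*Let $\mathcal N$ be a set of integers. Suppose that almost surely $\Lambda_N'\ge2Nb$ on $I_N$ for all large $N\in\mathcal N$. Then almost surely $\hat\theta_N-\theta_0\ge b$ for all large $N\in\mathcal N$.*

*Proof.* Theorem 2.2 (i), with small $\epsilon$, gives $\hat\Pi_N(\theta<\theta_0-\rho)=o(1/N)$. By (A5), $\hat\Lambda_N'\ge Nb$ on $I_N$ for large $N\in\mathcal N$. Comparison with the interval $[\theta_0+3b,\theta_0+4b]$ gives

$$\hat\Pi_N([\theta_0-\rho,\theta_0+2b])\le\Xi b^{-1}e^{-Nb^2}=o(1/N).$$

Thus $\hat\theta_N-\theta_0\ge2b-o(1/N)$. □

Note that $|\theta-\theta_0|\le\rho$ on $I_N$ for large $N$.

Fix a smooth function $\psi:\mathbb R\to[0,1]$, supported in $[0,3]$ and equal to one on $[1,2]$. Put $s=\sqrt{1+h^2}$. Completing the square gives

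$$(\phi g)*\phi_h=\phi_s\,\bar g,\qquad\text{where }\ \bar g(x):=E\,g(x/s^2+hG/s).\tag{10}$$

### 5.2. The Simulator

For $m\le2$, simulate exactly. For $m\ge3$, set

$$l=\ln m,\qquad x_m=\sqrt{2l}+3,\qquad\lambda=m^{-1/(2r)}l^2,$$

$$w(\theta)=\sin(\theta/\lambda),\qquad v(x)=m^{-(k+1)\psi(x-x_m)}.$$

Let $V$ have density $\phi v/\int\phi v$. Let $B$ be a Bernoulli variable with mean $m^{-k}$, and take $V,B,G$ independent. Define

$$X^y_{(m)}(\theta)=\tfrac12y+\theta+(1-B)V+B\,(G+w(\theta)).$$

The common branch $B=0$ almost never enters a certain tail interval. There the rare branch determines the likelihood.

Since $\phi(x_m-2)\le m^{-1}e^{-\sqrt{2l}}$, for each fixed $j\ge0$ we have

$$l^j\Big(\sup_{x\ge x_m-2}(1+x)^j\phi(x)+\int_{x_m-2}^\infty(1+x)^j\phi(x)dx\Big)=O(1/m).\tag{11}$$

In particular, $K_m:=(1-m^{-k})/\int\phi v=1+O(1/m)$. Write $x=z-y/2-\theta$. Then $p_\theta=\phi(x)$ and

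$$q_\theta=K_m\big((\phi v)*\phi_h\big)(x)+m^{-k}\phi_s(x-w)=\phi_s(x)(A+D),\tag{12}$$

where

$$A=K_m\bar v(x),\qquad D=m^{-k}e^{(xw-w^2/2)/s^2}.$$

### 5.3. Verification of (a)

Conditions (A1)–(A3) hold for (6), with $c_1=1/4$ and $c_2=9$. By (12),

$$q_\theta-p_\theta=(\phi_s-\phi)(x)+(K_m-1)\phi_s(x)+K_m\big((\phi(v-1))*\phi_h\big)(x)+m^{-k}\phi_s(x-w).$$

Each term is $O(1/m)$, together with its derivatives up to order $k$. For the first term use $h^2\le1/m$. For the third use $|v^{(j)}|\le Cl^jv$ and (11). For the last use $\lambda^{-1}\le m^{1/2}$ and $k\ge2$. This proves (A6). Together with $q_\theta\ge m^{-k}\phi_s(x-w)$, it also gives (A4) for a suitable $\gamma$.

Next,

$$E\sup_\theta\big(|\partial X^y_{(m)}|^{2k}+|\partial^2X^y_{(m)}|^k\big)\le C(1+m^{-k}\lambda^{-2k})\le C.$$

Lemma 8.1 therefore gives (A5) when $\alpha_1$ is large.

To check (2), put $Q=\ln(A+D)=\ln q_\theta-\ln\phi_s(x)$. By (10), $|\bar v^{(j)}|\le Cl^j\bar v$. Also $|\partial^jD|\le C(1+|x|)^jm^{j/(2r)}D$ for $j=1,2$. Thus, for all $x$,

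$$|Q|\le C(l+|x|),\qquad|\partial^jQ|\le C(l+|x|)^jm^{j/(2r)}\quad(j=1,2).\tag{13}$$

For $x\le x_m-1$, formula (10) gives

$$|\bar v-1|+|\bar v'|+|\bar v''|\le Cl^2P(hG\ge1)\le Cl^2e^{-m/2}.$$

In that region $A\ge c$ and $D\le m^{-k}e^{|x|}$, so

$$|Q|\le C(1+|x|),\qquad|\partial Q|+|\partial^2Q|\le Cm^{-1}e^{C|x|}\qquad(x\le x_m-1).\tag{14}$$

At the observation $\xi_i$ we have $x=\zeta_i+\theta_0-\theta$. Hence $x>x_m-1$ implies $\zeta_i>x_m-2$. By (11), (13) and (14),

$$\sup_N\sup_\theta E|\partial^j\ln q_\theta(\xi_1)|^r<\infty,\qquad j=0,1,2.$$

The same bounds are immediate for $p_\theta$. This proves (a).

### 5.4. Verification of (b)

It is enough to take $\beta\alpha_0<\sigma<1/2$. We apply Lemma 5.1 with $\alpha=\alpha_0$ and

$$\mathcal N=\{N:\cos(\theta_0/\lambda)\ge1/2\}.$$

As a function of $m$, the quantity $1/\lambda$ tends to infinity with increments tending to zero. Since $\alpha_0<1$, the sequence $m(N)$ takes every positive integer value. So $\mathcal N$ is infinite, and it contains all large $N$ if $\theta_0=0$.

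Because $\rho=o(\lambda)$, we have $w'\ge1/(4\lambda)$ on $I_N$ for large $N\in\mathcal N$. With $\omega=D/(A+D)$,

$$\partial\ln q_\theta=\frac{x}{s^2}+\partial Q,\qquad\partial Q=-(1-\omega)\frac{\bar v'}{\bar v}+\omega\,\frac{(x-w)w'-w}{s^2}.$$

The following bounds hold at $\xi_i$, uniformly in $\theta\in I_N$.

- If $x\le x_m-1$, then $\partial Q\ge-Cm^{-1}e^{C|\zeta_i|}$, by (14).
- If $x>x_m-1$, the last term of $\partial Q$ is positive, so $\partial Q\ge-Cl$.
- If $|\zeta_i-x_m-\frac32|\le\frac18$, then $\partial Q\ge1/\lambda$.

For the third bound, note that $|x/s^2-x_m-\frac32|\le\frac14$. Hence $\bar v(x)\le m^{-k-1}+P(h|G|>\frac14)\le2m^{-k-1}$, whereas $D\ge m^{-k-o(1)}$. So $\omega\ge1/2$, and the bound follows because $x_m\to\infty$ and $l\lambda\to0$.

The events $\{\zeta_i>x_m-2\}$ and $\{|\zeta_i-x_m-\frac32|\le\frac18\}$ have probabilities $o(1/m)$ and $m^{-1-o(1)}$ respectively, and $N/m\ge N^{1-\alpha_0}$. By binomial Chernoff bounds and the Borel–Cantelli lemma, almost surely for large $N$ the first event occurs at most $N/m$ times and the second at least $Nm^{-1-o(1)}$ times. Also $|\sum_i\zeta_i|\le N^{1/2}L$ and $\sum_ie^{C|\zeta_i|}\le C'N$ eventually. Summing over $i$ gives, on $I_N$,

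$$\frac1N\Lambda_N'(\theta)\ge\frac{m^{-1-o(1)}}{\lambda}-\frac{Cl}m-\frac L{\sqrt N}-4b.$$

The first term equals $N^{-\beta\alpha_0-o(1)}$ and dominates the others. Hence $\Lambda_N'\ge2Nb$ on $I_N$, and Lemma 5.1 proves (b). □

**Remark 5.2.** Take $r>4$ and $k\ge5$. The variables $Z_{3,N},Z_{4,N},\dot Z_{4,N},\dot Z_{6,N}$ of [8] are bounded by $C(1+|V|+|G|)(1+B\lambda^{-2})$, so their $k$-th moments are bounded. With these moment orders, its inequalities (35) and (36) hold for large $\alpha_1$. Together with Section 5.3, this shows that the example meets every hypothesis of [8, Theorem 6.12] except (30). Nevertheless, with $m=\lfloor\sqrt N\rfloor$ the error is at least $N^{-1/2+1/(4r)-o(1)}$ infinitely often.

## 6. Proof of Theorem 2.4

### 6.1. The Model

Put $z_0=0$, $\lambda_0=1$ and $w_0(\theta)=\theta$. For $j\ge1$ put

$$N_j=2^{(j+j_0)!},\qquad h_j=N_j^{-\alpha_2},\qquad z_j=2\sqrt{\ln(1/h_j)}+3,$$

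$$\lambda_j=h_j^{1/r},\qquad w_j(\theta)=-\sin(\theta/\lambda_j).$$

Choose $j_0$ so large that $z_{j+1}\ge z_j+5$ for all $j\ge0$. For $j\ge1$,

$$\int_{z_j}^\infty\phi\le\phi(z_j)\le h_j^2e^{-z_j},\qquad\phi(z_j+2)=h_j^{2+o(1)}.\tag{15}$$

Let $\psi_j(z)=\psi(z-z_j)$ and $\chi_j(z)=\psi_j(z)-\psi_j(-z)$. Define $p_\theta=\mu_\theta=\phi v_\theta$, where

$$v_\theta(z)=c_0+\frac14\sum_{j\ge0}w_j(\theta)\chi_j(z)+\frac14\sum_{j\ge1}\psi_j(z)\cos(z/h_j).$$

The constant $c_0$ makes $\int p_\theta=1$. It does not depend on $\theta$, because the $\chi_j$ are odd. The $\chi_j$ have disjoint supports, so $|c_0-1|\le\frac18$ and $\frac38\le v_\theta\le\frac{13}8$. Under exact simulation, (10) gives $q_\theta=\phi_s\bar v_\theta$.

### 6.2. Verification of (a)

Conditions (A1) and (A2) are immediate, and the term $j=0$ gives (A3). By (15), the functions $\partial p_\theta$, $\partial^2p_\theta$, $\partial_z^2p_\theta$ and $\partial_z^2\partial p_\theta$ are bounded. This gives (A4), and (A6) with $a_N=O(h^2)$.

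By (10), Jensen's inequality and (15),

$$\int\phi_s\big(|\partial\bar v_\theta|^{2r}+|\partial^2\bar v_\theta|^r\big)\le\int\phi\big(|\partial v_\theta|^{2r}+|\partial^2v_\theta|^r\big)\le C\sum_{j\ge0}e^{-z_j}<\infty.\tag{16}$$

Since $p_0\le C\phi\le C'\phi_s$ and $v_\theta,\bar v_\theta\ge\frac38$, condition (2) follows.

To simulate, toss a fair coin. On heads, draw from the density $\phi\cdot(2c_0-1+\frac12\sum_{j\ge1}\psi_j\cos(z/h_j))$, which does not involve $\theta$. On tails, take $X=F_\theta^{-1}(U)$, where $U$ is uniform and $F_\theta$ is the distribution function of $g_\theta=\phi\cdot(1+\frac12\sum_{j\ge0}w_j\chi_j)$.

Because $\lambda_j^{-1}\le e^{z_j^2/(4r)}$, for $i=1,2$ we have

$$|\partial^ig_\theta(z)|+|\partial^iF_\theta(z)|\le C\phi(z)e^{iz^2/(4r)}.$$

Also $\phi/2\le g_\theta\le3\phi/2$ and $|\partial_zg_\theta|\le C(1+|z|)\phi$. Differentiating $F_\theta(X)=U$ twice gives

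$$|\partial X|^4+|\partial^2X|^2\le C(1+X^2)e^{X^2/r}.$$

For every $\theta$, the Gaussian tail bound gives $e^{X^2/2}\le1/\min(U,1-U)$. Since $r>2$, the supremum over $\theta$ of the last display is integrable. Lemma 8.1 now gives (A5).

### 6.3. Verification of (b)

It is enough to take $2\beta\alpha_2<\sigma<1/2$. We apply Lemma 5.1 with $\alpha=2\alpha_2$ and $\mathcal N=\{N_j\}$. Let $N=N_j$, so that $h=h_j$, and let $|\theta|\le\rho=hL$.

Put $S_\theta=\partial\bar v_\theta/\bar v_\theta$ and $M(\theta)=\int p_0S_\theta$. Since $\int q_\theta S_\theta=0$,

$$M(\theta)=\int(q_0-q_\theta)S_\theta+\frac14\sum_{i\ge0}w_i'(\theta)J_i,\qquad J_i:=\int(p_0-q_0)\frac{\bar\chi_i}{\bar v_\theta}.\tag{17}$$

*The first integral.* By (16), $\bar v_0-\bar v_\theta=-\theta\,\partial\bar v_\theta+O(\theta^2)$ in $L^2(\phi_s)$. The integral therefore equals $-\theta\int q_\theta S_\theta^2+O(\theta^2)$, which is at least $-C\theta^+-Ch^2L^2$.

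*The terms $i\ne j$.* For $i<j$ we have $|J_i|\le Ch^2\int|\bar\chi_i|\le Ch^2$, and $\sum_{i<j}\lambda_i^{-1}=h^{-o(1)}$. For $i>j$, the bound $|p_0-q_0|\le C\phi_s$ gives $|J_i|\le C\int\phi|\chi_i|\le Ch_i^2$, and $\sum_{i>j}h_i^2/\lambda_i=O(h^2)$. So these terms total at most $h^{2-o(1)}$ in absolute value.

*The term $i=j$.* We have $\int|\bar\chi_j-\chi_j|\le C(h+h^2z_j)\le Ch$. Replacing $\bar\chi_j$ by $\chi_j$ therefore changes $J_j$ by $O(h^3)$.

Put $u(z)=\frac14\psi_j(z)\cos(z/h)$ and $\kappa=e^{-1/2}$. Uniformly on the support of $\chi_j$ and for $|\theta|\le\rho$,

$$v_0=c_0+u,\qquad\phi_s=\phi\,(1+O(h)),\qquad\bar v_\theta=c_0+\kappa u+O(h^{1/3}).\tag{18}$$

To check the last relation, let $z'=z/s^2+hG/s$. Outside an event of probability $O(e^{-c/h^2})$ we have $|z'-z|\le1$, so only the index $j$ contributes to $v_\theta(z')$. Moreover,

$$|w_j(\theta)|\le\rho/\lambda_j=O(h^{1/3}),\qquad z'/h=z/h+G+O(h|z|+h^2|G|).$$

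The relation follows, since $\psi$ is Lipschitz and $E\cos(z/h+G)=\kappa\cos(z/h)$.

From (15) and (18),

$$J_j=(1-\kappa)\int\frac{\phi\,\psi_j\,u}{c_0+\kappa u}+O(h^{7/3})=\frac{1-\kappa}{c_0}\int\phi\,\psi_j\Big(u-\frac{\kappa u^2}{c_0+\kappa u}\Big)+O(h^{7/3}).$$

Integration by parts gives $\int\phi\psi_ju=O(h^3)$. On the other hand, $\int\phi\psi_ju^2\ge c\,\phi(z_j+2)=h^{2+o(1)}$. Thus $J_j\le-h^{2+o(1)}$. Since $w_j'(\theta)\le-1/(2\lambda_j)$, equation (17) yields

$$M(\theta)\ge h^{2-1/r+o(1)}-C\theta^+.$$

Now $h^{2-1/r}=N^{-2\beta\alpha_2}$, and $\theta^+\le4b$ on $I_N$. So $M\ge3b$ on $I_N$ for large $j$.

Finally, we use the elementary inequality

$$\sup_\Theta g^2\le C\int_\Theta(g^2+g'^2).\tag{19}$$

With independence and (16), it gives $E\sup_\theta|\Lambda_N'-NM|^2\le CN$. Because $\sum_j(\ln N_j)^{-2}<\infty$, almost surely $\sup_\theta|\Lambda_N'-NM|\le N^{1/2}L$ for all large $N\in\mathcal N$. Hence $\Lambda_N'\ge2Nb$ on $I_N$, and Lemma 5.1 proves (b). □

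## 7. Main Theorem: Tuning for $m$ and $h$

**Theorem 7.1.** *Fix $r>2$ and $\alpha_0,\alpha_2>0$, and choose $m,h$ by (5). Consider all models, priors, simulators and sequences $n$ that satisfy (2), (3) and Assumption 2.1 with $a_N=O(1/m+h^2)$. The rate (1) holds for all of them, for every $f\in C^1(\Theta)$ and every $\epsilon>0$, if and only if*

$$\alpha_0\ge\frac r{2r-1}\qquad\text{and}\qquad\alpha_2\ge\frac r{4r-2}.$$

*If this condition fails, the supremum of the exponents $\sigma$ for which $\hat\theta_N-\theta_0=O(N^{-\sigma})$ a.s. throughout the class equals*

$$\Big(1-\frac1{2r}\Big)\min(\alpha_0,2\alpha_2)<\frac12.$$

*Proof.* Put $\alpha=\min(\alpha_0,2\alpha_2)$. The stated condition is equivalent to $\beta\alpha\ge1/2$. Theorem 2.2 (ii) bounds the left side of (1) by $O(N^{-1/2+\epsilon}+N^{-\beta\alpha}L^{3/2})$, which gives both positive assertions.

Suppose that $\beta\alpha<1/2$. If $\alpha=\alpha_0$, use Theorem 2.3. Otherwise use Theorem 2.4, with the exact simulator for every $m$. In either case we obtain a member of the class whose error is infinitely often at least $N^{-\sigma}$, for every $\sigma>\beta\alpha$. □

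## 8. Appendix: The Monte Carlo Error

The following crude bound is all that the examples need. Conditions of the same kind are developed in [8, Section 6].

**Lemma 8.1.** *Assume (A1) and (A4). Suppose that $X^y_{(m)}$ is $C^2$ in $\theta$ and*

$$\sup_{m,y}E\sup_\theta\big(|\partial X^y_{(m)}|^4+|\partial^2X^y_{(m)}|^2\big)<\infty.$$

*If $nh^6\ge N^{4\gamma+5}$, then $\sup_\theta|\hat\Lambda_N'-\Lambda_N'|=O(1)$ almost surely.*

*Proof.* For $j\le2$,

$$|\partial^j\phi_h(X-z)|\le Ch^{-3}(1+|\partial X|^2+|\partial^2X|).$$

We may therefore differentiate under the expectation, and $E|\partial^j(\hat p_\theta-q_\theta)(y,z)|^2\le C/(nh^6)$. By (19), the same second moment bound holds for

$$\Delta(y,z)=\sup_\theta\big(|\hat p_\theta-q_\theta|+|\partial\hat p_\theta-\partial q_\theta|\big)(y,z).$$

The simulations are independent of the data, so

$$P\Big(\max_{i\le N}\Delta(\xi_i)>N^{-2\gamma-1}\Big)\le\frac{CN^{4\gamma+3}}{nh^6}\le\frac C{N^2}.$$

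By the Borel–Cantelli lemma, (8) and (A4), almost surely for large $N$ we have $\hat p_\theta(\xi_i)\ge N^{-\gamma}/2$ and

$$|\partial\ln\hat p_\theta(\xi_i)-\partial\ln q_\theta(\xi_i)|\le CN^{2\gamma}\Delta(\xi_i)\le C/N$$

for all $\theta$ and all $i\le N$. Summing over $i$ proves the lemma. □

## References

1. V. Bally, D. Talay, *The law of the Euler scheme for stochastic differential equations II. Convergence rate of the density*, Monte Carlo Methods Appl. **2** (1996), 93–128.
2. L. Birgé, *About the non-asymptotic behaviour of Bayes estimators*, J. Statist. Plann. Inference **166** (2015), 67–77; arXiv:1402.3695.
3. J. A. Cano, M. Kessler, D. Salmerón, *Approximation of the posterior density for diffusion processes*, Statist. Probab. Lett. **76** (2006), 39–44.
4. J. Chang, S. X. Chen, *On the approximate maximum likelihood estimation for diffusion processes*, Ann. Statist. **39** (2011), 2820–2851.
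5. Yu. A. Davydov, *Convergence of distributions generated by stationary stochastic processes*, Theory Probab. Appl. **13** (1968), 691–696.
6. J.-D. Fermanian, B. Salanié, *A nonparametric simulated maximum likelihood estimation method*, Econometric Theory **20** (2004), 701–734.
7. J. Guyon, *Euler scheme and tempered distributions*, Stochastic Process. Appl. **116** (2006), 877–904.
8. A. Kohatsu-Higa, N. Vayatis, K. Yasuda, *Tuning of a Bayesian estimator under discrete time observations and unknown transition density*, Theory Stoch. Process. **23 (39)** (2018), no. 1, 18–52.
9. D. Kristensen, B. Salanié, *Higher-order properties of approximate estimators*, J. Econometrics **198** (2017), 189–208.
10. D. Kristensen, Y. Shin, *Estimation of dynamic models with nonparametric simulated maximum likelihood*, J. Econometrics **167** (2012), 76–94.
11. H. Ogden, *On asymptotic validity of naive inference with an approximate likelihood*, Biometrika **104** (2017), 153–164; arXiv:1601.07911.
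12. A. R. Pedersen, *Consistency and asymptotic normality of an approximate maximum likelihood estimator for discretely observed diffusion processes*, Bernoulli **1** (1995), 257–279.
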